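# An $\mathcal O(1/T)$ Last-Iterate Rate for Generalized Frank-Wolfe with Sampled Directions in Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Mazumdar proved that generalized Frank-Wolfe (FW) solves smooth monotone variational inequalities at the last-iterate rate $\tilde{\mathcal O}(T^{-1/2})$ in expectation, even when each FW direction is replaced by an unbiased random feasible point. Under the same assumptions, we obtain the rate $\mathcal O(1/T)$, almost surely and at all times, on every compact convex set. Our algorithm keeps their update of the iterate and evaluates the operator only at the current iterate. It changes the direction, using error feedback and a matrix learned by rank-one updates. The constant grows at most as $d^{3/2}$ in dimension $d$. We also prove that the new rate is optimal for the standard FW stepsize, that a polynomial dependence on $d$ is unavoidable, and that no tuning of the original algorithm beats $T^{-1/2}$, even in the plane.

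## 1 Introduction

Let $\mathcal X\subset\mathbb R^d$ be compact and convex, and let $F:\mathcal X\to\mathbb R^d$ be monotone. The monotone variational inequality (MVI) problem asks for a zero of
$$\operatorname{Gap}(x)=\max_{s\in\mathcal X}\langle F(x),x-s\rangle,\qquad x\in\mathcal X .$$
Convex minimization, convex-concave saddle points, and equilibria of monotone games all have this form.

Chen and Mazumdar [6] analyzed a generalized FW algorithm for this problem. Their main result [6, Theorem 4.1] bounds the expected gap of the last iterate by $\tilde{\mathcal O}(T^{-1/2})$. It allows the iterate to move toward a *random sample* of the chosen direction, as in smoothed fictitious play (FP). They asked whether this rate is tight for FW-type algorithms.

Sampling appears to rule out anything faster, since an average of $T$ independent samples fluctuates at scale $T^{-1/2}$. We show that this obstacle can be removed in every finite dimension, for nonlinear operators and without curvature assumptions.

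### 1.1 Related Literature

**Gradient-Based and Anchored Methods.** When an algorithm can place its iterates exactly, anchoring gives a dimension-free $\mathcal O(1/T)$ last-iterate rate [20, 5]. For games with linear utilities, averaging an optimistic method also gives the order $1/T$ [4]. These results do not allow sampled directions, and Theorem 5.1 shows that no dimension-free extension exists. Noise in the evaluations of $F$ is a separate model, which we do not study; see [14] for recent results.

**Frank-Wolfe Methods and Fictitious Play.** The closest work is [6], whose rate is the best we know under its hypotheses. For unregularized FW, Gidel et al. [8] obtain saddle-point rates under curvature assumptions. Hough [11] proves asymptotic convergence for MVIs, and an $\mathcal O(T^{-1/2})$ rate on strongly convex sets. Harks [10] obtains $\mathcal O(1/T)$ on polytopes, with instance-dependent constants, when the Jacobian at the solution is coercive along the exposed face. With monotonicity alone, classical FP can converge at arbitrarily slow polynomial rates [1]. Optimistic FP attains $\mathcal O(1/T)$ in $2\times2$ zero-sum games [15]. These unregularized methods use only linear minimization, so their steps can be cheaper than ours.

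**Error Feedback and Online Rounding.** Feeding accumulated rounding error into the next decision is known as error diffusion [3]. Self-balancing sampling [16] approaches a fixed distribution at rate $1/T$ in a similar way. Our rounding lemma adapts two classical ideas: the dimension count behind the Steinitz lemma [9], and the harmonic invariant for greedy scheduling [2]. Virtual iterates are standard in the analysis of error feedback [18].

**Optimism and Learned Jacobians.** We use the negative movement terms of optimistic online learning [17] and evaluation at running averages [7]. Jiang and Mokhtari [13] learn Jacobians by online convex optimization. Our matrix is trained on a different, linear loss, reminiscent of adaptive noise cancelling [19]. Its analysis uses Zinkevich's moving-comparator argument [21].

### 1.2 Our Contributions

Theorem 4.1 improves the main theorem of [6] as follows. Problem constants are suppressed.

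| Stepsize $\alpha_t$ | [6], best temperature, in expectation | This paper, almost surely |
|---|---|---|
| $\alpha$ | $(1-\alpha)^T+\sqrt\alpha$ | $(1-\alpha)^T+\alpha$ |
| $1/(t+1)$ | $\sqrt{\log T/T}$ | $\log T/T$ |
| $2/(t+2)$ | not treated | $1/T$ |

Our parameters in Theorem 4.1 do not depend on the horizon. Theorem 4.2 shows that any Hölder continuous Jacobian already suffices to beat the exponent $1/2$.

The improvement has two costs. First, each step needs $\mathcal O(d^2)$ additional arithmetic and one rounding step, which is a projection on simplices, boxes and balls, and a Carathéodory decomposition in general. Second, the constants depend on $d$. Section 5 shows that some change of the algorithm and some dependence on $d$ are both necessary.

## 2 Problem Formulation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $\bar F=\max_{\mathcal X}\|F\|$. Throughout, $F$ is monotone: $\langle F(x)-F(x'),x-x'\rangle\ge0$ for all $x,x'\in\mathcal X$.

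We work in the model of [6, Section 4]. Starting from $x_0\in\mathcal X$, the algorithm observes $x_t$ and $F(x_t)$ and proposes $s_t\in\mathcal X$. A random point $v_t\in\mathcal X$ with conditional mean $s_t$ is realized, and
$$x_{t+1}=(1-\alpha_t)x_t+\alpha_tv_t. \tag{1}$$
In the notation of [6], $v_t=s_t-w_t$. Their algorithm proposes
$$s_t=\arg\min_{s\in\mathcal X}\{\langle F(x_t),s\rangle+\tau f(s)\}, \tag{2}$$
where $f$ is a regularizer and $\tau$ is a temperature.

**Example 1: Monotone Population Games.** Let $\mathcal X$ be the probability simplex $\mathcal P_d$, and let $F_i(x)$ be the cost of action $i$ in population state $x$. Agents arrive one at a time, and each commits to an action drawn from $s_t$. With $\alpha_t=1/(t+1)$, the iterate $x_t$ is the current population state. Its gap is the average cost in excess of the cheapest action.

**Example 2: Combinatorial Decisions.** Let $\mathcal X$ be the convex hull of a family of routes or matchings. A fractional proposal $s_t$ is executed by drawing one member of the family, and costs are observed only at the resulting average load.

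Section 3 illustrates the method on Example 1. Section 4 gives the general result, Section 5 the lower bounds, and Section 6 an outline of the analysis. Complete proofs are in the appendices.

## 3 Warm-Up: Smoothed Fictitious Play with Error Feedback

Smoothed FP samples from a logit response to $F(x_t)$. We also compute a logit response $u_t$, but we record the *backlog* $e_t=\sum_{k<t}(u_k-v_k)$ and favor actions that have been sampled too rarely. The backlog also distorts the observed costs. A learned correction $M_tr_t$ compensates for this distortion.

Below, $\Pi_{\mathcal X}$ is the Euclidean projection onto $\mathcal X$, and $\Pi_R(M)=M/\max\{1,\|M\|_{\mathrm F}/R\}$ is the projection onto a Frobenius ball.

---
**Algorithm 1** Smoothed Fictitious Play with Error Feedback

**Input:** $K,R,\rho>0$ and $x_0\in\mathcal P_d$. Set $u_{-1}=x_0$, $e_0=r_{-1}=0$, $M_0=0$. For $t=0,1,\dots$:

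1. $r_t=e_t+u_{t-1}-x_t$
2. $u_t=\operatorname{softmax}\big(-[(t+1)F(x_t)+M_tr_t]/(8K)\big)$
3. $M_{t+1}=\Pi_R\big(M_t-K\rho^{-2}(u_t-u_{t-1})r_{t-1}^\top\big)$
4. Draw an action from $\Pi_{\mathcal P_d}(e_t+u_t)$, and let $v_t$ be its indicator vector
5. $x_{t+1}=x_t+(v_t-x_t)/(t+1)$ and $e_{t+1}=e_t+u_t-v_t$

---

**Theorem 3.1.** *Let $d\ge2$, and let $F$ be monotone and $L$-Lipschitz on $\mathcal P_d$, with an $L_J$-Lipschitz Jacobian. Set $D=\sqrt{\max\{2,\log d\}}$, $R=\sqrt dL$, $\rho=3\sqrt d+D$ and $K=R\rho/D$. Almost surely, for all $T\ge1$,*
$$\operatorname{Gap}(x_T)\le\frac{56\,dDL+3\sqrt d\,\bar F+12\,dD^2L_J(1+\log T)}{T}.$$

The proof is in Appendix A. If $F$ were known in advance, one could compute an equilibrium and round it. Here $F$ is unknown and nonlinear, it is seen only at the realized frequencies, and no action can be withdrawn.

Line 2 is a regularized FW step with the entropy regularizer. Only Line 4 depends essentially on the simplex, which suggests the general algorithm.

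## 4 Generalized Frank-Wolfe with Error Feedback for Monotone Variational Inequalities

---
**Algorithm 2** Generalized Frank-Wolfe with Error Feedback

**Input:** $K,R,\rho>0$, a rounding rule $\mathcal S$, and $x_0\in\mathcal X$. Set $u_{-1}=x_0$, $e_0=r_{-1}=0$, $M_0=0$. For $t=0,1,\dots$:

1. $r_t=e_t+u_{t-1}-x_t$
2. $u_t=\arg\min_{s\in\mathcal X}\{\langle F(x_t)+\alpha_tM_tr_t,s\rangle+8K\alpha_tf(s)\}$
3. $M_{t+1}=\Pi_R\big(M_t-K\rho^{-2}(u_t-u_{t-1})r_{t-1}^\top\big)$
4. Propose $s_t=\mathcal S(e_t+u_t)$ and observe $v_t$
5. $x_{t+1}=(1-\alpha_t)x_t+\alpha_tv_t$ and $e_{t+1}=\frac{a_t}{a_{t+1}}(e_t+u_t-v_t)$

---

The regularizer $f$ and the weights $a_t$ are chosen as follows.

**Condition 4.1.** The function $f$ is continuous and $1$-strongly convex on $\mathcal X$. The constant $D>0$ satisfies $D\ge\operatorname{diam}\mathcal X$ and $0\le f\le D^2$.

Every regularizer allowed in [6] qualifies after rescaling, for a suitable $D$. So does $f(s)=\frac12\|s-x_0\|^2$, with $D=\operatorname{diam}\mathcal X$.

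**Condition 4.2.** The stepsizes are $\alpha_t=a_t/A_{t+1}$, where $A_0\ge0$, $A_{t+1}=A_t+a_t$, and $0<a_t\le a_{t+1}\le2a_t$.

The choices $A_t=(1-\alpha)^{-t}$, $A_t=t$ and $A_t=t(t+1)/2$ give the stepsizes $\alpha\in(0,1/2]$, $1/(t+1)$ and $2/(t+2)$, respectively.

Our assumptions on the problem are those of [6, Theorem 4.1].

**Assumption 4.1.** $F$ is $L$-Lipschitz on $\mathcal X$, with $L>0$.

**Assumption 4.2.** $F$ has a Jacobian $J$ with $\|J(x)-J(x')\|\le L_J\|x-x'\|$ on $\mathcal X$.

**Assumption 4.3.** $v_t\in\mathcal X$ and $\mathbb E[v_t\mid\mathcal F_t]=s_t$, where $\mathcal F_t$ is the history up to and including the choice of $s_t$.

If $\mathcal X$ has empty interior, we set $J(x)$ to zero on directions orthogonal to the affine hull of $\mathcal X$. Thus $\|J(x)\|\le L$ in all cases. Let $R>0$ and $H\geq 0$ satisfy
$$\|J(x)\|_{\mathrm F}\le R,\qquad\|J(x)-J(x')\|_{\mathrm F}\le H\|x-x'\|.$$
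The values $R=\sqrt dL$ and $H=\sqrt dL_J$ are always valid.

We use two rounding rules.

- **Projection rule.** $\mathcal S(p)=\Pi_{\mathcal X}(p)$.
- **Carathéodory rule.** Write $(p+dx_0)/(d+1)$ as a convex combination of at most $d+1$ extreme points of $\mathcal X$. Let $\mathcal S(p)$ be one of largest weight.

The first rule corrects sampling errors after they occur. The second proposes extreme points, at which Assumption 4.3 forces $v_t=s_t$. Extreme-point steps cannot be avoided in the worst case, since the noise may round every proposal to an extreme point.

**Lemma 4.1.** *Under Conditions 4.1–4.2 and Assumption 4.3, almost surely the rule is well defined and $\|e_t+u_t-v_t\|\le\Delta$ for all $t$, in each of the following cases:*

1. *the Carathéodory rule on any compact convex set, with $\Delta=dD$;*
2. *the projection rule on a product of strictly convex sets, such as a ball or a box, with $\Delta=D$;*
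3. *the projection rule on a product of probability simplices, with $\Delta=3\sqrt d$.*

We can now state the main result.

**Theorem 4.1.** *Let $F$ be monotone, and let Assumptions 4.1–4.3 and Conditions 4.1–4.2 hold. Run Algorithm 2 in any case of Lemma 4.1, with $\rho=\Delta+D$ and $K=R\rho/D$. Almost surely, for all $T\ge1$,*
$$\operatorname{Gap}(x_T)\le\begin{cases}(1-\alpha)^T\operatorname{Gap}(x_0)+(c_1+c_2)\alpha,&\alpha_t\equiv\alpha\le1/2,\\[4pt]\dfrac{c_1+c_2(1+\log T)}{T},&\alpha_t=\dfrac1{t+1},\\[8pt]\dfrac{2c_1+4c_2}{T+1},&\alpha_t=\dfrac2{t+2},\end{cases}$$
*where $c_1=14R\rho D+\bar F\Delta$ and $c_2=2H\rho D^2+LL_J\rho^2D/(2R)$.*

The proof is in Appendix B.3. With $R=\sqrt dL$, $H=\sqrt dL_J$ and the Carathéodory rule, we have $\rho\le2dD$. Hence $c_1\le28d^{3/2}LD^2+d\bar FD$ and $c_2\le6d^{3/2}L_JD^3$.

**Corollary 4.1.1.** *On every compact convex set, Algorithm 2 with $\alpha_t=2/(t+2)$ almost surely reaches and maintains $\operatorname{Gap}(x_T)\le\epsilon$ after*
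$$\mathcal O\Big(\big[d^{3/2}(LD^2+L_JD^3)+d\bar FD\big]\big/\epsilon\Big)$$
*iterations.*

The corresponding complexity in [6] is $\tilde{\mathcal O}(\epsilon^{-2})$. For fixed $L,L_J,D,\bar F$, our dimension factor drops to $d$ on a simplex and to $\sqrt d$ on a ball. Up to logarithms, our bound is therefore the smaller one once $T$ exceeds $d^3$ in general, $d^2$ on a simplex, and $d$ on a ball.

The smoothness assumption can also be weakened.

**Theorem 4.2.** *In Theorem 4.1, replace Assumption 4.2 by $\|J(x)-J(x')\|_{\mathrm F}\le H\|x-x'\|^\nu$ for some $\nu\in(0,1]$. Fix $T\geq1$, and use $\alpha_t=1/(t+1)$ and $K=R\,T^{\frac{1-\nu}{2+2\nu}}\sqrt{1+\log T}$. Almost surely,*
$$\operatorname{Gap}(x_T)\le C\sqrt{1+\log T}\;T^{-\frac{1+3\nu}{2+2\nu}},$$
*where $C$ depends only on $R,H,D,\Delta,\bar F$ and $\nu$.*

The exponent exceeds $1/2$ for every $\nu>0$. The proof is in Appendix B.4.

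## 5 Lower Bounds

An *instance* consists of a set, a monotone operator, a starting point, and noise satisfying Assumption 4.3. All instances below have $L=1$, $L_J=0$, $\bar F\le\sqrt3$ and diameter at most $\sqrt6$. The first theorem applies to every way of choosing $s_t$ in (1), even with full knowledge of $F$.

**Theorem 5.1.** *Each of the following holds almost surely on a suitable instance, for every method.*

1. *In dimension one, for all stepsizes in $[0,1]$ and all $t$,*
$$\max\{\operatorname{Gap}(x_t),\operatorname{Gap}(x_{t+1})\}\ge\alpha_t/2.$$
2. *Given $T\ge1$ and $n\ge2$, in dimension $2n$ with $\alpha_t=1/(t+1)$,*
$$\operatorname{Gap}(x_T)\ge\frac{\sqrt{\min\{n-1,2T\}}}{2T}.$$
3. *Given $T\ge1$, in dimension $4(T+1)$ with any stepsizes in $[0,1]$,*
$$\operatorname{Gap}(x_T)\ge\frac1{\sqrt{2(T+1)}}.$$

By Part 1, the orders $\alpha$ and $1/T$ in Theorem 4.1 are optimal for their stepsizes, and the harmonic case is optimal up to its logarithm. Parts 2 and 3 show that the dimension must enter. Part 1 uses the oscillation argument that also appears in [10], and Part 3 adapts the sparsity argument of [12].

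The original algorithm does not benefit from low dimension.

**Theorem 5.2.** *Let $\mathcal X$ be the unit disk, and let $f$ be continuous, strongly convex and radial, for example $f(s)=1-\sqrt{1-\|s\|^2}$. There is an instance on which (1)–(2) satisfies $\operatorname{Gap}(x_T)\ge(T+1)^{-1/2}$ for all $T$. This holds for all stepsizes $\alpha_t\in[0,1]$ and temperatures $\tau_t\ge0$, even if they are chosen adaptively.*

This answers the tightness question of [6] under the hypotheses of their theorem. The exponent $1/2$ is tight for their algorithm and for dimension-free guarantees. It is not tight for FW-type algorithms in any fixed dimension. Both theorems are proved in Appendix C.

## 6 Proof Sketch of Theorem 4.1

### 6.1 The Virtual Iterate

Let $z_0=x_0$ and $z_{t+1}=(1-\alpha_t)z_t+\alpha_tu_t$. Lemma 4.1 keeps $z_{t+1}$ within $\Delta\alpha_t$ of $x_{t+1}$, so it suffices to bound $\operatorname{Gap}(z_T)$. Line 2 responds to an estimate of $F(z_{t+1})$. Define its scaled error and the movement of the response by
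$$\xi_t=M_tr_t-\frac{F(z_{t+1})-F(x_t)}{\alpha_t},\qquad h_t=u_t-u_{t-1}.$$
We use a weighted form of the regularized gap of [6] as a Lyapunov function. It bounds $A_T\operatorname{Gap}(z_T)$ by boundary terms plus
$$\Sigma_T=\sum_{t=0}^{T-2}a_t\big(\langle\xi_t,h_{t+1}\rangle-4K\|h_{t+1}\|^2\big). \tag{3}$$

### 6.2 Cancelling the Backlog

Error feedback alone gives only $\|\xi_t\|=\mathcal O(1)$. For harmonic steps, completing the square in (3) then gives a gap of order $K/T+1/K$, which is again $T^{-1/2}$ at best.

However, (3) does not require $\xi_t$ to be small. It requires only a small cumulative correlation between $\xi_t$ and $h_{t+1}$. The main part of this correlation is
$$\sum_ta_t\langle(M_t-J(x_t))r_t,h_{t+1}\rangle .$$
This is the regret of $M_t$ against $J(x_t)$ for linear losses with gradients $h_{t+1}r_t^\top$. Line 3 is gradient descent on these losses, with a delay of one step. The squared gradient norms are at most $\rho^2\|h_{t+1}\|^2$, so the negative term in (3) absorbs them. What remains is the drift of the Jacobian and a squared Taylor remainder, each of order $\alpha_t$. The argument never needs $M_t$ to converge to the Jacobian.

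## 7 Conclusion

With error feedback and a learned linear correction, generalized FW with sampled directions solves smooth MVIs at the rate $\mathcal O(1/T)$. The exact dependence on dimension remains open: for harmonic steps, the worst-case factor lies between $\sqrt d$ and $d^{3/2}$, up to logarithms. We also do not know whether the rate $1/T$ is attainable in this model, with these stepsizes, when $F$ is only Lipschitz.

# Appendices

## A Proof of Theorem 3.1

Algorithm 1 is Algorithm 2 with $A_t=t$, the projection rule, and $f(s)=\log d+\sum_is_i\log s_i$. This $f$ is $1$-strongly convex on $\mathcal P_d$ and takes values in $[0,\log d]$, so Condition 4.1 holds.

Take $\Delta=3\sqrt d$ and $H=\sqrt dL_J$. Since $\sqrt2\le D\le\sqrt d$, we have $\rho\le4\sqrt d$. Therefore
$$c_1\le56dDL+3\sqrt d\bar F,\qquad c_2\le8dD^2L_J+8\sqrt dDL_J\le12dD^2L_J.$$
The second case of Theorem 4.1 gives the claim. ∎

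## B Proofs of the Results in Section 4

### B.1 Proof of Lemma 4.1

Assumption 4.3 has two consequences that we use.

- If $s_t$ is an extreme point, then $v_t=s_t$ almost surely. Otherwise, splitting the conditional law of $v_t$ by a hyperplane would write $s_t$ as a proper convex combination of two distinct points of $\mathcal X$.
- On a simplex, $s_{t,i}=0$ implies $v_{t,i}=0$ almost surely.

Both statements also hold within each factor of a product.

In each case we give a convex set $\mathcal E\ni0$ such that $e_t\in\mathcal E$ implies $e_t+u_t-v_t\in\mathcal E$. Since $e_0=0$ and $a_t/a_{t+1}\le1$, induction then keeps both vectors in $\mathcal E$. We drop the index $t$ and put $p=e+u$.

**Case 1.** Let $\mathcal E=d(\mathcal X-x_0)$, whose elements have norm at most $dD$. If $e\in\mathcal E$, then $(p+dx_0)/(d+1)\in\mathcal X$. By the theorems of Minkowski and Carathéodory,
$$p+dx_0=\sum_{i=1}^{d+1}\mu_iq_i,$$
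where the $q_i$ are extreme points, $\mu_i\ge0$, and $\sum_i\mu_i=d+1$. The largest $\mu_i$ is at least $1$, and $v=s$ is the corresponding point. Subtracting it leaves nonnegative weights of total $d$. Hence $p-v\in\mathcal E$.

**Case 2.** Projection acts factor by factor, and squared diameters add. It thus suffices to treat one strictly convex set, meaning one whose relative boundary points are all extreme. Let $\mathcal E$ be the ball of radius $\operatorname{diam}\mathcal X$ in $\operatorname{span}(\mathcal X-\mathcal X)$.

If $p\in\mathcal X$, then $p-v\in\mathcal E$. Otherwise, $p$ lies in the affine hull of $\mathcal X$ but outside $\mathcal X$, so its projection $s$ is a relative boundary point. Then $v=s$, and $\|p-v\|\le\|p-u\|=\|e\|$.

**Case 3.** It suffices to prove the bound $3\sqrt n$ for one simplex $\mathcal P_n$. Put $\beta_k=2\sum_{j=k+1}^n1/j$ and
$$\mathcal E=\Big\{e:\ \sum_ie_i=0,\quad\min_ie_i\ge-1,\quad\sum_{i\in I}e_i\le|I|\beta_{|I|}\ \text{ for all }I\ne\emptyset\Big\}.$$
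Let $e\in\mathcal E$. The projection has the form $s_i=\max\{p_i-\theta,0\}$ for some $\theta$. Since $1=\sum_is_i\ge1-n\theta$, we have $\theta\ge0$. Also $p_i\le\theta+1$ for all $i$. If $v_j>0$, then $s_j>0$, so $p_j>\theta$. Consequently,
$$v_j>0\quad\Longrightarrow\quad p_j\ge0\ \text{ and }\ p_j\ge\max_ip_i-1. \tag{4}$$

The coordinates of $p-v$ sum to zero. Each is at least $-1$: use (4) if $v_j>0$, and $p_j\ge e_j$ otherwise.

Now fix $I$ with $|I|=k\ge1$. If $v$ is supported in $I$, then $\sum_I(p_i-v_i)\le\sum_Ie_i\le k\beta_k$. Otherwise, choose $j\notin I$ with $v_j>0$, and let $m=k^{-1}\sum_Ip_i$. By (4),
$$(k+1)m\le\sum_{I\cup\{j\}}p_i+1\le(k+1)\beta_{k+1}+2=(k+1)\beta_k.$$
Hence $\sum_I(p_i-v_i)\le km\le k\beta_k$, and $p-v\in\mathcal E$.

Finally, the $k$-th largest coordinate of any $e\in\mathcal E$ is at most $\beta_k\le2\log(n/k)$. Bounding the negative and positive coordinates separately gives
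$$\|e\|^2\le n+4\sum_{k=1}^n\log^2(n/k)\le n+4n\int_0^1\log^2x\,dx=9n.\qquad∎$$

### B.2 Two Pathwise Inequalities

Fix a sample path on which Lemma 4.1 holds, and let $\rho=\Delta+D$. In this subsection, $K\ge R$ is arbitrary. We assume of $F$ only that it is monotone and continuously differentiable with $\|J\|_{\mathrm F}\le R$. In particular, $F$ is $R$-Lipschitz. The quantities $z_t,h_t,\xi_t,\Sigma_T$ are defined in Section 6.1.

We have $A_{t+1}z_{t+1}=A_tz_t+a_tu_t$ and $A_{t+1}x_{t+1}=A_tx_t+a_tv_t$. By induction, $A_t(z_t-x_t)=a_te_t$. It follows that
$$z_{t+1}-x_{t+1}=\alpha_t(e_t+u_t-v_t),\qquad z_{t+1}-x_t=\alpha_t(r_t+h_t). \tag{5}$$
Since $\|e_t\|\le\Delta$ and $r_t+h_t=e_t+u_t-x_t$,
$$\|r_t\|\le\rho,\qquad\|r_t+h_t\|\le\rho,\qquad\|\xi_t\|\le2R\rho. \tag{6}$$

**Lemma B.1.** *For all $T\ge1$,*
$$A_T\operatorname{Gap}(x_T)\le A_0\operatorname{Gap}(x_0)+a_{T-1}\big(8KD^2+3R\rho D+\bar F\Delta\big)+\Sigma_T.$$

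*Proof.* Define
$$V_t(s)=A_{t+1}\langle F(z_{t+1}),z_{t+1}-s\rangle-8Ka_tf(s).$$
Multiplied by $A_{t+1}$, the objective in Line 2 equals $\langle A_{t+1}F(z_{t+1})+a_t\xi_t,s\rangle+8Ka_tf(s)$. It is $8Ka_t$-strongly convex and minimized at $u_t$. Thus, for every $s\in\mathcal X$,
$$V_t(s)\le V_t(u_t)+a_t\big(\langle\xi_t,s-u_t\rangle-4K\|s-u_t\|^2\big). \tag{7}$$

Since $z_{t+1}-z_t=\alpha_t(u_t-z_t)$, monotonicity gives
$$A_{t+1}\langle F(z_{t+1}),z_{t+1}-u_t\rangle=A_t\langle F(z_{t+1}),z_t-u_t\rangle\le A_t\langle F(z_t),z_t-u_t\rangle.$$
Because $f\ge0$ and $a_t$ is nondecreasing, this yields
$$V_0(u_0)\le A_0\operatorname{Gap}(x_0),\qquad V_{t+1}(u_{t+1})\le V_t(u_{t+1}).$$
Applying (7) with $s=u_{t+1}$ and summing, we get $V_{T-1}(u_{T-1})\le A_0\operatorname{Gap}(x_0)+\Sigma_T$.

Next apply (7) at $t=T-1$, with $s$ attaining $\operatorname{Gap}(z_T)$. Using $f\le D^2$ and (6),
$$A_T\operatorname{Gap}(z_T)\le A_0\operatorname{Gap}(x_0)+\Sigma_T+a_{T-1}(8KD^2+2R\rho D).$$

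Finally, for $x,z,s\in\mathcal X$,
$$\langle F(x),x-s\rangle-\langle F(z),z-s\rangle=\langle F(x)-F(z),x-s\rangle+\langle F(z),x-z\rangle.$$
So $\operatorname{Gap}$ is $(RD+\bar F)$-Lipschitz. By (5), $A_T\|x_T-z_T\|\le a_{T-1}\Delta$. Since $\Delta\le\rho$, the lemma follows. ∎

**Lemma B.2.** *Let $N_0,N_1,\dots$ be any matrices with $\|N_t\|_{\mathrm F}\le R$, and put*
$$\zeta_t=\frac{F(z_{t+1})-F(x_t)}{\alpha_t}-N_t(r_t+h_t).$$
*Then, for all $T\ge1$,*
$$\Sigma_T\le a_{T-1}\Big(KD^2+\frac{2R^2\rho^2}K\Big)+\frac1{2K}\sum_{t=0}^{T-2}a_t\Big(4R\rho^2\|N_{t+1}-N_t\|_{\mathrm F}+\|\zeta_t\|^2\Big).$$

*Proof.* Let $\kappa=K/\rho^2$ and $P_t=\|M_{t+1}-N_t\|_{\mathrm F}^2\le4R^2$. Decompose
$$\xi_t=(M_{t+1}-N_t)r_t+(M_t-M_{t+1})r_t-N_th_t-\zeta_t.$$
We bound the inner product of each term with $h_{t+1}$.

For the first term, Line 3 gives $M_{t+2}=\Pi_R(M_{t+1}-\kappa h_{t+1}r_t^\top)$. The projection is nonexpansive and fixes $N_t$, so
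$$\|M_{t+2}-N_t\|_{\mathrm F}^2\le P_t-2\kappa\langle(M_{t+1}-N_t)r_t,h_{t+1}\rangle+\kappa^2\rho^2\|h_{t+1}\|^2.$$
Factoring a difference of squares gives $P_{t+1}\le\|M_{t+2}-N_t\|_{\mathrm F}^2+4R\|N_{t+1}-N_t\|_{\mathrm F}$. Therefore
$$\langle(M_{t+1}-N_t)r_t,h_{t+1}\rangle\le\frac{P_t-P_{t+1}+4R\|N_{t+1}-N_t\|_{\mathrm F}}{2\kappa}+\frac K2\|h_{t+1}\|^2.$$

For the second and third terms, nonexpansiveness gives $\|M_{t+1}-M_t\|_{\mathrm F}\le\kappa\rho\|h_t\|$. Also $\|N_t\|\le R\le K$. Hence
$$\langle(M_t-M_{t+1})r_t-N_th_t,h_{t+1}\rangle\le2K\|h_t\|\|h_{t+1}\|\le K\|h_t\|^2+K\|h_{t+1}\|^2.$$

For the fourth term, $-\langle\zeta_t,h_{t+1}\rangle\le\|\zeta_t\|^2/(2K)+K\|h_{t+1}\|^2/2$.

Adding the three bounds,
$$\begin{aligned}\langle\xi_t,h_{t+1}\rangle-4K\|h_{t+1}\|^2\le{}&\frac{\rho^2(P_t-P_{t+1})}{2K}+K\big(\|h_t\|^2-2\|h_{t+1}\|^2\big)\\&+\frac{4R\rho^2\|N_{t+1}-N_t\|_{\mathrm F}+\|\zeta_t\|^2}{2K}.\end{aligned}$$
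Multiply by $a_t$ and sum over $0\le t\le T-2$. Since $a_t$ is nondecreasing and $0\le P_t\le4R^2$, summation by parts gives
$$\sum_ta_t(P_t-P_{t+1})\le4R^2a_{T-1}.$$
Since $a_{t+1}\le2a_t$,
$$\sum_ta_t\big(\|h_t\|^2-2\|h_{t+1}\|^2\big)\le\sum_t\big(a_t\|h_t\|^2-a_{t+1}\|h_{t+1}\|^2\big)\le a_0D^2\le a_{T-1}D^2.$$
These two estimates prove the lemma. ∎

### B.3 Proof of Theorem 4.1

The choice $K=R\rho/D$ satisfies $K\ge R$. Take $N_t=J(x_t)$ in Lemma B.2, so that $\|N_{t+1}-N_t\|_{\mathrm F}\le HD\alpha_t$. By (5),
$$\zeta_t=\int_0^1\big[J(x_t+\theta(z_{t+1}-x_t))-N_t\big](r_t+h_t)\,d\theta. \tag{8}$$
This gives both $\|\zeta_t\|\le2L\rho$ and $\|\zeta_t\|\le L_J\rho^2\alpha_t/2$. Multiplying the two bounds, $\|\zeta_t\|^2\le LL_J\rho^3\alpha_t$.

Combine Lemmas B.1 and B.2, and note that $KD^2=R^2\rho^2/K=R\rho D$. Dividing by $A_T$ gives
$$\operatorname{Gap}(x_T)\le\frac{A_0}{A_T}\operatorname{Gap}(x_0)+c_1\alpha_{T-1}+\frac{c_2}{A_T}\sum_{t=0}^{T-2}a_t\alpha_t. \tag{9}$$

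**Constant Stepsizes.** Here $A_0/A_T=(1-\alpha)^T$, and the sum in (9) is at most $\alpha A_T$.

**Diminishing Stepsizes.** Here $A_0=0$. For $\alpha_t=1/(t+1)$, we have $A_T=T$ and the sum is at most $1+\log T$. For $\alpha_t=2/(t+2)$, we have $A_T=T(T+1)/2$ and $a_t\alpha_t\le2$, so the last term is at most $4c_2/(T+1)$.

Substituting into (9) gives the three bounds. ∎

### B.4 Proof of Theorem 4.2

Put $\ell=1+\log T$, $\delta=T^{-1/(1+\nu)}$ and $B=T^{(1-\nu)/(1+\nu)}$. Then $\delta^{\nu-1}=T\delta^{2\nu}=B$ and $K=R\sqrt{B\ell}\ge R$.

Let $b_0=x_0$. Set $b_{t+1}=x_{t+1}$ if $\|x_{t+1}-b_t\|>\delta$, and $b_{t+1}=b_t$ otherwise. Take $N_t=J(b_t)$ in Lemma B.2.

Every nonzero jump of $b_t$ is longer than $\delta$. By the triangle inequality, the total length of these jumps is at most the path length of $x_t$. Hence
$$\sum_{t=0}^{T-2}\|N_{t+1}-N_t\|_{\mathrm F}\le H\delta^{\nu-1}\sum_{t=0}^{T-2}\|x_{t+1}-x_t\|\le HDB\ell.$$

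Since $\|x_t-b_t\|\le\delta$, formula (8) gives $\|\zeta_t\|\le H\rho(\delta+\rho\alpha_t)^\nu$. Moreover, $\sum_{t<T}\alpha_t^{2\nu}\le T^{\max\{1-2\nu,0\}}\ell\le B\ell$. Therefore
$$\sum_{t=0}^{T-2}\|\zeta_t\|^2\le2H^2\rho^2(1+\rho^{2\nu})B\ell.$$

Lemmas B.1 and B.2 now give $T\operatorname{Gap}(x_T)\le C'(1+K+B\ell/K)\le C\sqrt{B\ell}$, with constants depending only on the stated quantities. Dividing by $T$ proves the theorem. ∎

## C Proofs of the Results in Section 5

### C.1 Proof of Theorem 5.1

**Part 1.** Let $\mathcal X=[-1,1]$ and $F(x)=x$, so that $\operatorname{Gap}(x)=x^2+|x|$. Let $v_t\in\{-1,1\}$ have conditional mean $s_t$. Then
$$\alpha_t=|x_{t+1}-(1-\alpha_t)x_t|\le\operatorname{Gap}(x_{t+1})+\operatorname{Gap}(x_t).$$

For the other two parts, let
$$\mathcal X=\mathcal P_n\times\{q\in\mathbb R^n:\|q\|\le1\},\qquad F(p,q)=(q,\,p^*-p),$$
where $p^*\in\mathcal P_n$. The linear part of $F$ is skew-symmetric, so $F$ is monotone. Testing the gap against points $(p^*,q')$ gives
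$$\operatorname{Gap}(p,q)\ge\max_{\|q'\|\le1}\langle p-p^*,q'\rangle=\|p-p^*\|.$$
The noise replaces the first block of $s_t$ by a vertex drawn from that distribution, and leaves the second block unchanged. Write $x_t=(p_t,q_t)$, and let $p_0$ be a vertex.

**Part 2.** Let $k=\min\{n-1,2T\}$. Give $p^*$ the value $1/(2T)$ in its first $k$ coordinates, and put the remaining mass in its last coordinate. With harmonic steps, $Tp_T$ is an integer vector. Hence $\|p_T-p^*\|\ge\sqrt k/(2T)$.

**Part 3.** Let $n=2(T+1)$, and let $p^*$ be uniform. The vector $p_T$ has at most $T+1$ nonzero coordinates, so
$$\|p_T-p^*\|^2=\|p_T\|^2-\frac1n\ge\frac1{T+1}-\frac1n=\frac1{2(T+1)}.\qquad∎$$

### C.2 Proof of Theorem 5.2

Let $F(x)=Qx$, where $Q$ is the rotation by $\pi/2$, and let $\|x_0\|=1$. Then $\operatorname{Gap}(x)=\|x\|$.

Suppose $x_t\ne0$. The minimizer in (2) is unique, including when $\tau_t=0$. Both the objective and the disk are invariant under reflection in the line spanned by $Qx_t$, so $s_t$ lies on that line. Let $v_t$ take the values $\pm Qx_t/\|x_t\|$, with probabilities that give it mean $s_t$.

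Then $v_t$ is a unit vector orthogonal to $x_t$. Minimizing over $\alpha_t$,
$$\|x_{t+1}\|^2=(1-\alpha_t)^2\|x_t\|^2+\alpha_t^2\ge\frac{\|x_t\|^2}{1+\|x_t\|^2}.$$
Thus $x_{t+1}\ne0$ and $\|x_{t+1}\|^{-2}\le\|x_t\|^{-2}+1$. By induction, $\|x_T\|^{-2}\le T+1$. ∎
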